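# Optimal Memory for Multi-Pass and Uniform Streaming Sliced Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Stream-SW (Nguyen, 2025) estimates the sliced Wasserstein cost $SW_p^p$ between two streams to additive error $\epsilon$ with about $\epsilon^{-3}$ words of memory. We determine how far this can be lowered in two settings. For $p\ge 3/2$, which includes the quadratic cost, the best memory exponent valid in all dimensions is $4/5$. Two passes attain it, and no randomized algorithm with $\epsilon^{-o(1)}$ passes does better. If one summary must be accurate against every query distribution at once, the best exponent is $4/3$, and one pass attains it. For $1\le p\le 3/2$ we find both exponents exactly in each dimension. The upper bounds use a single sketch for all directions. The multi-pass lower bound embeds the Gap-Hamming problem into the weights of point sets whose projections have many gaps.

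## 1 Introduction

The sliced Wasserstein (SW) distance averages one-dimensional transport costs over projections (Bonneel et al., 2015). Each of these costs is an integral of quantile functions, so SW can be estimated from data that are too large to store.

Stream-SW (Nguyen, 2025) does this by keeping a KLL quantile sketch (Karnin et al., 2016) of size $k$ on each of $L$ directions. Its error on $SW_p^p$ is $O(k^{-1}+L^{-1/2})$, which gives memory of order $\epsilon^{-3}$. That paper also runs gradient flows toward a sketched target. The distributions queried by a flow depend on the sketch, so one would like a guarantee that holds for all queries together.

Known methods already use less memory. A random subsample of size $\epsilon^{-2}$ suffices. Halfspace discrepancy (Matoušek, 1995) with merge-and-reduce (Bagchi et al., 2007) gives $\widetilde O(\epsilon^{-2d/(d+1)})$, an exponent that tends to $2$. More recently, Vauthier et al. (2026) sample distribution functions at random thresholds, and Akbari et al. (2026) quantize a fixed set of slices optimally. Tight bounds in fixed dimension are known for a related linear problem (Li et al., 2023), and debiasing reaches exponent $1$ for distributed estimation of bilinear expectations (Gopalan et al., 2025). These last two results do not cover the nonlinear SW cost. What is the least memory that this cost requires?

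Our contributions are as follows.

1. We give a two-pass estimator, and a one-pass summary that is accurate for all queries.
2. We prove a lower bound for randomized algorithms with any number of passes. It holds even if one of the two distributions is known in advance.
3. We show that the bounds for both settings match in every dimension for $p\le3/2$, and up to $O(p\log d/d)$ in the exponent for $p>3/2$.

| Optimal exponent of $1/\epsilon$ | $1\le p\le 3/2$, every $d$ | $p\ge 3/2$, $d\to\infty$ |
|---|---|---|
| One pair of distributions, two or more passes | $\dfrac{2d}{d+p(d+1)}$ | $4/5$ |
| All queries at once, one pass | $\dfrac{2d}{p(d+1)}$ | $4/3$ |

At $p=1$, the upper bound in the second row is the classical one above.

**Organization.** Section 2 fixes the model. Section 3 presents the sketch, the estimators and the lower bounds. Section 4 concludes, and Appendix A contains the proofs.

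**Notations.** All probability measures live on the unit ball $\mathbb B\subset\mathbb R^d$, and $d\theta$ is the uniform probability on $\mathbb S^{d-1}$. We fix $d\ge1$ and $p\ge1$, and set
$$c(t)=|t|^p,\qquad \bar p=\min\{p,3/2\},\qquad \beta=\frac{d+1}{2d}.$$
The symbol $\lesssim$ hides constants depending on $d$ and $p$. The symbols $\lessapprox$ and $\widetilde O$ also hide powers of logarithms of the stream length, the sketch size and $1/\epsilon$. The norm $\|\cdot\|$ is that of $L^2(d\theta\,ds)$.

## 2 Preliminaries

**Sliced Wasserstein distance.** Let $F_\mu(\theta,s)$ and $Q_\mu(\theta,q)$ be the distribution function and the quantile function of the projection $\theta\sharp\mu$. We usually omit $\theta$. Then
$$SW_p^p(\mu,\nu)=\int W_p^p(\theta\sharp\mu,\theta\sharp\nu)\,d\theta=\int\!\!\int_0^1|Q_\mu-Q_\nu|^p\,dq\,d\theta .$$
Since $Q_\mu(q)\le s$ exactly when $q\le F_\mu(s)$, Fubini's theorem gives
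$$W_p^p(\theta\sharp\mu,\theta\sharp\nu)-W_p^p(\theta\sharp\mu',\theta\sharp\nu)=\int_{-1}^1\int_{F_{\mu'}(s)}^{F_\mu(s)}c'(Q_\nu(q)-s)\,dq\,ds.\tag{1}$$
In particular,
$$|SW_p^p(\mu,\nu)-SW_p^p(\mu',\nu)|\lesssim SW_1(\mu,\mu').\tag{2}$$
Random sampling shows that every $\mu$ is within $n^{-1/2}$ of some $n$-point empirical measure in $SW_1$.

We also use a formula in terms of distribution functions (see Bobkov and Ledoux, 2019). With $\Phi(s,t)=F_\mu(s)-F_\nu(t)$ and $\chi(s,t)=(1+\operatorname{sign}(s-t))/2$,
$$W_p^p(\theta\sharp\mu,\theta\sharp\nu)=\int_{[-1,1]^2}(\Phi_+-\chi\Phi)\,d\kappa.\tag{3}$$
For $p>1$, $d\kappa=c''(t-s)\,ds\,dt$, and (3) follows from $c(y-x)=\iint_{x\le s<t<y}c''(t-s)\,ds\,dt$ for $x\le y$. For $p=1$, $\kappa$ is the measure $2\,ds$ on the diagonal.

**Streaming model.** Two streams of $n$ points arrive in arbitrary order. Their empirical measures are $\mu_n$ and $\nu_n$. Memory is the number of bits kept between arrivals. The algorithm has a free read-only random string, and running time is not restricted.

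**Definition 1.** An *$\epsilon$-estimator* outputs, for each input, a number within $\epsilon$ of $SW_p^p(\mu_n,\nu_n)$ with probability at least $2/3$. A *uniform $\epsilon$-summary* reads only $\mu_n$. Its final memory and its random string determine a function $\widehat W$ such that, with probability at least $2/3$,
$$\sup_\nu|\widehat W(\nu)-SW_p^p(\mu_n,\nu)|\le\epsilon .$$

**Cited results.** Besides textbook inequalities, we use two theorems.

*Fact A* (Yomdin and Comte, 2004, Chapter 4). For all $d,m$ there is $T$ with the following property. If $Y\subset[0,1]^d$ is defined by at most $m$ polynomial inequalities of degree at most $m$, then $Y$ has at most $T$ connected components. Two points of the same component are joined in $Y$ by a curve of length at most $T$.

*Fact B* (Chakrabarti and Regev, 2012). Two players hold $x,y\in\{\pm1\}^\ell$, whose Hamming distance is either at most $\ell/2-\sqrt\ell$ or at least $\ell/2+\sqrt\ell$. Deciding which case holds, with any fixed success probability above $1/2$, takes $\Omega(\ell)$ bits of communication. Shared randomness and any number of rounds are allowed.

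## 3 Optimal Memory for Streaming Sliced Optimal Transport

### 3.1 One Sketch for All Directions

A KLL compactor pairs consecutive points and keeps one point of each pair with doubled weight. Halving along a matching is also the classical way to approximate halfspaces (Matoušek et al., 1993). Transport costs impose a further requirement. An error in the distribution function next to a gap moves mass across the whole gap, so few pairs should cross the gaps of a typical projection. The following pairing rule achieves this.

**Lemma 1.** There is $T=T(d)$ such that, for every finite set $G$ in a closed cube of side $a$, all but at most $T$ points of $G$ can be paired as follows. Each pair is joined by a curve in the cube of length at most $Ta$. There are continuous functions $\alpha_z$, $z\in G$, such that at every point $u$ of these curves
$$|\alpha_z(u)|\le1,\qquad f(u)=\sum_{z\in G}\alpha_z(u)f(z)\quad\text{for all polynomials $f$ of degree at most $d$}.$$

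**The sketch.** Let $k$ be larger than a constant depending on $d$. Let $h\asymp k^{-1/d}$ be the least power of two with $T(3/h)^d\le k/2$. There are buffers $j=0,1,\dots$, and the stream enters buffer $0$. A buffer that reaches $k$ points is compacted in three steps.

1. Pair coincident points.
2. Start with dyadic cubes so small that each contains at most one unpaired point. Double the side repeatedly until it equals $h$. At each side, apply Lemma 1 to the unpaired points of each cube.
3. From each pair, send one point to the next buffer, chosen by an independent fair coin, and discard the other.

At most $k/2$ points are left unpaired, and they stay in the buffer. The sketch $\tilde\mu$ gives weight $2^j/n$ to each point left in buffer $j$. It has $O(k\log n)$ atoms.

Put $\delta=k^{-\beta}\asymp\sqrt{h/k}$, $h'=\sqrt d\,h(1+\log_2n)$ and $r=F_{\mu_n}-F_{\tilde\mu}$. For $g>0$ define
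$$\rho_g(s)=\max\{|r(s)|,|r(s+g)|\},\qquad \rho_g^*(s)=\rho_g(s)\,\mathbf 1\big[F_{\tilde\mu}(s+g)-F_{\tilde\mu}(s)\le2\rho_g(s)\big].$$

**Proposition 1.** For every stream:

(a) $F_{\tilde\mu}(s-h')\le F_{\mu_n}(s)\le F_{\tilde\mu}(s+h')$ for all $\theta,s$.

(b) $\mathbb E\|r\|^2\lessapprox\delta^2$.

(c) $\mathbb E\iint(\rho_g^*)^4\,ds\,d\theta\lessapprox\delta^6/g^2$ for $0<g\le h'$.

Thus the typical error is $\delta$, while the error beside nearly empty slabs of width $g$ is $\delta^{3/2}/\sqrt g$ in $L^4$. This is the origin of the threshold $p=3/2$. Lemma 1 and Proposition 1 are proved in Appendices A.1 and A.2. The $L^2$ step there is in the spirit of the high–low method of Guth et al. (2019).

### 3.2 Streaming Estimators

Both estimators use the sketch as a control variate and correct it with exact counts of random halfspaces. Sampling such counts follows Vauthier et al. (2026), and correcting a subsample is akin to the debiasing of Gopalan et al. (2025).

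**Theorem 1.** There is a two-pass $\epsilon$-estimator with $\widetilde O(\epsilon^{-1/(\bar p\beta+1/2)})$ bits of memory.

**Theorem 2.** There is a one-pass uniform $\epsilon$-summary with $\widetilde O(\epsilon^{-1/(\bar p\beta)})$ bits of memory.

The proofs are in Appendices A.3 and A.4. For $p\ge3/2$ the two exponents are $4d/(5d+3)$ and $4d/(3d+3)$.

### 3.3 Lower Bounds

Our hard inputs differ only in the weights of a fixed point set.

**Definition 2.** An *$(M,A)$-frame* consists of points $y_1,\dots,y_M\in\mathbb B$ and an orthogonal $M\times M$ matrix $U$ with the following property. For all zero-sum $\zeta,\zeta'\in[-1,1]^M$, the measures $\mu_\zeta=\frac1M\sum_i(1+\zeta_i)\delta_{y_i}$ satisfy
$$SW_p^p(\mu_\zeta,\mu_{\zeta'})\ge A\big(\|U(\zeta-\zeta')\|_1/M\big)^p .$$

A reduction from Gap-Hamming needs the cost to be sharply concentrated, whereas a frame only bounds it from below. The next result shows that this one-sided bound is enough.

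**Proposition 2.** Fix $\eta\in(0,1)$ and $K>0$. Suppose that an $(M,A)$-frame exists with $A\ge M^{-K}$ and $M$ large enough. Let $n\ge\epsilon^{-2}$.

(a) If $\epsilon\le A/\sqrt M$, every $\epsilon$-estimator with $P$ passes and $S$ bits has $PS\gtrsim M^{1-\eta}$. This holds for a fixed, known $\nu_n$.

(b) If $\epsilon/A$ is below a positive constant depending on $d,p$, every uniform $\epsilon$-summary uses at least $M-2$ bits.

**Proposition 3.**

(a) For every integer $N\ge2$ there is a frame with $M=N^d$ and $A\gtrsim M^{-p\beta}$.

(b) Let $d\ge2$, $D=d-1$ and $R=\lceil\log_2d\rceil$. For every integer $b\ge2$, with $N=b^{2^R}$, there is a frame with
$$N^{2D-1}\lesssim M\le N^{2D},\qquad A\gtrsim N^{-3D/2-p(R+5)}.$$

Appendices A.5 and A.6 prove these propositions. Frame (a) is a grid, and its rate is that of Alexander's (1990) lower bound for halfspace discrepancy. For $p=2$ it yields only the limiting exponents $2/3$ and $1$. Frame (b) isolates lattice points by strict convexity, as in Behrend (1946), and repeats this at doubly exponential scales.

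Apply Proposition 2 with the largest admissible $N$. Consecutive values of $N$ have bounded ratio, so we obtain the main lower bound.

**Theorem 3.** Let $\gamma=2p(\lceil\log_2d\rceil+5)$, let $\epsilon\to0$, and let $n\ge\epsilon^{-2}$. Every $\epsilon$-estimator with $P$ passes and $S$ bits satisfies
$$PS\ge\epsilon^{-\alpha+o(1)},\qquad \alpha=\max\Big\{\frac1{p\beta+1/2},\ \frac{4d-6}{5d-5+\gamma}\Big\}.$$
Every uniform $\epsilon$-summary with $S$ bits satisfies
$$S\gtrsim\epsilon^{-\alpha'},\qquad \alpha'=\max\Big\{\frac1{p\beta},\ \frac{4d-6}{3d-3+\gamma}\Big\}.$$

Theorems 1–3 give the table in Section 1 for $\epsilon^{-2}\le n\le\mathrm{poly}(1/\epsilon)$. For example, take $p=2$ and $d=784$, the dimension of the MNIST experiment of Nguyen (2025). The two optimal exponents then lie in $[0.787,0.800]$ and $[1.299,1.332]$.

## 4 Conclusion

For the quadratic cost, the exponent $3$ of Stream-SW can be lowered to $4/3$ in one pass, with a guarantee for all queries, and to $4/5$ in two passes. Neither exponent can be lowered in all dimensions.

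We do not determine the exact exponents for fixed $d$ and $p>3/2$. For one pass and a single pair of distributions, our results only place the exponent between the two rows of the table. The lower bounds use adversarial stream order. The constants in the upper bounds grow quickly with $d$, so we make no claim of practical efficiency.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Let $V(u)$ be the vector of monomials of degree at most $d$. Among the subsets of $G$ whose images form a basis of $\operatorname{span}V(G)$, choose $G_0$ so that this basis spans the largest volume. By Cramer's rule, $G$ is contained in
$$Y=\Big\{u\text{ in the cube}:\ V(u)\in\sum_{z\in G_0}[-1,1]\,V(z)\Big\}.$$
The parallelepiped on the right is defined by at most $2\binom{2d}{d}$ linear inequalities. So Fact A applies to $Y$ after rescaling the cube.

Pair the points of $G$ within each component of $Y$. This leaves at most $T$ points, and Fact A supplies the curves. Let $\alpha_z(u)$ be the coordinates of $V(u)$ in the chosen basis, with $\alpha_z=0$ for $z\notin G_0$. ∎

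### A.2 Proof of Proposition 1

**One compaction.** Consider the slab $\Sigma=\{x:s<\theta^\top x\le s+g\}$. Let $P$ count the points of the buffer in $\Sigma$. Let $J$ count the pairs with one point on each side of $\Sigma$. We claim that there is a function $Z(\theta,s)\ge0$ with
$$gJ\lesssim hP+Z,\qquad \|Z\|^2\lesssim kh^2g.\tag{4}$$

Each application of Lemma 1 involves at most $2^dT$ points. For a cube $C$ of side $a$, let $\lambda_C$ be the sum of the arc-length measures of its curves, and put
$$\sigma_C=\lambda_C-\sum_z\Big(\int\alpha_z\,d\lambda_C\Big)\delta_z .$$
This signed measure has total variation $O(a)$ and annihilates polynomials of degree at most $d$. Let $\sigma_a$ be the sum of the $\sigma_C$ over cubes of side $a$.

A pair counted by $J$ was formed at a side $a\ge g/\sqrt d$, and its curve has length at least $g$ inside $\Sigma$. Summing over dyadic $a\in[g/\sqrt d,h]$ gives
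$$gJ\le\sum_a\sum_{C\text{ of side }a}\lambda_C(\Sigma)\lesssim hP+Z,\qquad Z=\sum_a|\sigma_a(\Sigma)| .$$
To bound $Z$, write
$$\|\sigma_a(\Sigma)\|^2=\iint K_g(x-y)\,d\sigma_a(x)\,d\sigma_a(y),\qquad K_g(z)=\int(g-|\theta^\top z|)_+\,d\theta\le g.$$
For $|z|\ge2g$ the kernel vanishes if $d=1$. For $d\ge2$ it is a constant multiple of
$$\int_{-g}^g(g-|t|)\,|z|^{-1}\big(1-t^2/|z|^2\big)^{(d-3)/2}\,dt .$$
Its derivatives of order $d+1$ are therefore $O(g^2|z|^{-d-2})$ in this range.

Two cubes with centers within $4\sqrt d\,a$ of each other contribute $O(a^2g)$. If the centers are at a larger distance $\Delta$, expand $K_g(x-y)$ in $x$ to degree $d$. The polynomial part is annihilated, and the remainder contributes $O(a^{d+3}g^2\Delta^{-d-2})$. For a fixed first cube, these terms sum to $O(ag^2)=O(a^2g)$.

At most $k$ cubes of side $a$ are occupied, so $\|\sigma_a(\Sigma)\|\lesssim a\sqrt{kg}$. Summing over $a$ proves (4).

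**Parts (a) and (b).** There are $H\le1+\log_2n$ buffers. Put $w_j=2^j/n$. Let $\mu^j$ give weight $w_j$ to every point that ever enters buffer $j$, and weight $w_i$ to every point left in a buffer $i<j$. Then $\mu^0=\mu_n$ and $\mu^H=\tilde\mu$.

Passing from $\mu^j$ to $\mu^{j+1}$ moves one point of each pair onto its partner, a distance at most $\sqrt d\,h$. This proves (a).

Let $r_j=F_{\mu^j}-F_{\mu^{j+1}}$, and condition on the coins of the lower buffers. This fixes all pairs formed in buffer $j$. Suppose that this buffer is compacted $B\ge1$ times, since otherwise $r_j=0$. With $w=w_j$ we have
$$w\le1/k,\qquad wB\le2/k.\tag{5}$$
The variable $r_j(s)/w$ is a sum of independent signs, one for each pair separated by $s$. There are at most $1/w$ pairs, so $\mathbb E\|r_j\|^2\lesssim wh\lesssim\delta^2$. This proves (b).

**Part (c).** Let $\rho_{g,j}=\max\{|r_j(s)|,|r_j(s+g)|\}$. Suppose that $\rho_g^*>0$, and take $j$ maximizing $\rho_{g,j}$. Then $\rho_g\le H\rho_{g,j}$ and
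$$\mu^j(\Sigma)\le\tilde\mu(\Sigma)+2H\rho_{g,j}\le4H\rho_{g,j}.$$
Hence
$$(\rho_g^*)^4\le H^4\sum_j\rho_{g,j}^4\,\mathbf 1[\mu^j(\Sigma)\le4H\rho_{g,j}].$$

Fix $j$ and condition as before. Now let $P$ count all points that enter buffer $j$ and lie in $\Sigma$. Let $J$ count all pairs of this buffer that straddle $\Sigma$. Summing (4) over the $B$ compactions and using $g\le h'$ gives
$$g(J+P)\lesssim h'BP+Z,\qquad\|Z\|^2\lesssim B^2kh^2g .$$
The variable $Y=\rho_{g,j}/w$ is the larger modulus of two sums, each of at most $J+P$ independent signs. Also $wP\le\mu^j(\Sigma)$.

If $Z\ge h'BP$, then $\mathbb EY^4\lesssim(J+P)^2\lesssim Z^2/g^2$. Otherwise $P>0$, and
$$\mathbb E\,Y^4\mathbf 1[P\le4HY]\le\frac{16H^2\,\mathbb EY^6}{P^2}\lesssim\frac{H^2(J+P)^3}{P^2}\lesssim\Big(\frac{Hh'B}{g}\Big)^2(J+P).$$
Since $\int(J+P)\,ds\le2h'/w$, buffer $j$ contributes
$$\lessapprox\frac{w^4}{g^2}\Big(\frac{B^2h^3}{w}+B^2kh^3\Big)\lesssim\frac{h^3}{k^3g^2}\asymp\frac{\delta^6}{g^2},$$
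where we used (5). ∎

### A.3 Proof of Theorem 1

Here and in A.4, first round each input to a point of $\mathbb B$ within distance $\epsilon$ that has $O(\log(1/\epsilon))$ bits. By (2), this changes every cost by $O(\epsilon)$.

The first pass builds sketches $\tilde\mu,\tilde\nu$, with errors $r,r'$. Let $\Phi(s,t)=F_{\mu_n}(s)-F_{\nu_n}(t)$, and define $\widetilde\Phi$ in the same way from the sketches. By (3),
$$SW_p^p(\mu_n,\nu_n)=\iint\big(\mathbf 1[\widetilde\Phi>0]-\chi\big)\Phi\,d\kappa\,d\theta+\iint\mathcal R\,d\kappa\,d\theta,$$
where
$$\mathcal R=\Phi\cdot\big(\mathbf 1[\Phi>0]-\mathbf 1[\widetilde\Phi>0]\big),\qquad 0\le\mathcal R\le|r(s)|+|r'(t)| .$$

The first integral has the form $\int\varphi\,d\mu_n-\int\psi\,d\nu_n$, with bounded functions $\varphi,\psi$ determined by the sketches. The second pass computes it to within $\epsilon$ by a running sum.

One value of $\mathcal R$ takes two counters in the second pass. We split the integral of $\mathcal R$ into two parts and estimate each without bias from $k$ importance samples.

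**The part $|s-t|\le\delta$.** Sample from the normalized restriction of $d\kappa\,d\theta$. The mass of the restriction of $\kappa$ and both of its marginal densities are $O(\delta^{p-1})$. By Proposition 1(b), one weighted sample has second moment
$$\lesssim\delta^{2p-2}\,\mathbb E(\|r\|^2+\|r'\|^2)\lessapprox\delta^{2p}.$$

**The part $|s-t|>\delta$.** The function $u\mapsto\widetilde\Phi(s+u,t-u)$ is nondecreasing and goes from $-1$ to $1$. Put
$$\tau(s,t)=\big|\inf\{u:\widetilde\Phi(s+u,t-u)>0\}\big| .$$
On each line $s+t=\text{const}$, $\tau$ is the distance from $s$ to a fixed number. So $\int_{[-1,1]^2}(\tau+\delta)^{-1}\lesssim\log(1/\delta)$. Draw $\theta$ uniformly, then draw $(s,t)$ with density proportional to $(\tau+\delta)^{-1}$. One weighted sample has second moment
$$\lessapprox\mathbb E\iiint_{|s-t|>\delta}c''(t-s)^2\,\mathcal R^2\,(\tau+\delta)\,ds\,dt\,d\theta.\tag{6}$$

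Suppose that $\mathcal R(s,t)>0$ and $|r(s)|\ge|r'(t)|$. Then $\mathcal R$ and $|\widetilde\Phi(s,t)|$ are both at most $2|r(s)|$. Proposition 1(a) gives $\tau\le h'$. Move along the line from $(s,t)$ toward the sign change of $\widetilde\Phi$. Until it is reached, $\widetilde\Phi$ changes by at most $2|r(s)|$, and by monotonicity so does $F_{\tilde\mu}$. Thus $\tau$ is at most
$$\tau_\mu(s)=\operatorname{Leb}\{u:|u|\le h',\ |F_{\tilde\mu}(s+u)-F_{\tilde\mu}(s)|\le2|r(s)|\}.$$
The case $|r'(t)|\ge|r(s)|$ is symmetric, so
$$\mathcal R^2\tau\le4r(s)^2\tau_\mu(s)+4r'(t)^2\tau_\nu(t).$$

By Cauchy–Schwarz and Proposition 1(c),
$$\mathbb E\iint r^2\tau_\mu\le2\int_0^{h'}\mathbb E\|\rho_g^*\|^2\,dg\lessapprox\int_0^{h'}\min\{1,\delta^3/g\}\,dg\lessapprox\delta^3 .$$
Also $\delta\,\mathbb E\|r\|^2\lessapprox\delta^3$, and the same bounds hold for $r'$. Since $\int_{\delta<|u|\le2}c''(u)^2\,du\lessapprox\delta^{2\bar p-3}$, the quantity (6) is $\lessapprox\delta^{2\bar p}$.

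The root mean square sampling error is therefore $\lessapprox\delta^{\bar p}/\sqrt k=k^{-\bar p\beta-1/2}$. The memory holds $O(k\log n)$ points and $O(k)$ counters. The sample locations are functions of the sketches and the random string. Choosing $k$ and applying Chebyshev's inequality finishes the proof. ∎

### A.4 Proof of Theorem 2

**An operator bound.** Let $I_s$ be the interval between $F_{\mu_n}(s)$ and $F_{\tilde\mu}(s)$. Up to endpoints, $A_q=\{s:q\in I_s\}$ is the interval between the two $q$-quantiles. Put
$$m(q)=\int_{A_q}|r(s)|\,ds,\qquad\Lambda=\|m\|_{L^3(d\theta\,dq)}^{1/2}.$$
For any function $u(\theta,q)$, the Cauchy–Schwarz and Hölder inequalities give
$$\Big\|\int_{I_s}|u|\,dq\Big\|^2\le\iint u^2m\,dq\,d\theta\le\Lambda^2\|u\|_{L^3}^2.\tag{7}$$

We have $m(q)^3\le|A_q|^2\int_{A_q}|r|^3$, and $|A_q|^2\le4\int_{A_q}|t-s|\,dt$ for every $s$. Hence
$$\Lambda^6\le4\iiint|t-s|\,|r(s)|^3\,|I_s\cap I_t|\,ds\,dt\,d\theta .$$
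If $|I_s\cap I_{s+g}|>0$, then $g\le h'$ and $F_{\tilde\mu}(s+g)-F_{\tilde\mu}(s)\le\rho_g(s)$. Proposition 1(c) yields
$$\mathbb E\Lambda^6\le8\int_0^{h'}g\;\mathbb E\!\iint(\rho_g^*)^4\,dg\lessapprox\int_0^{h'}g\min\{1,\delta^6/g^2\}\,dg\lessapprox\delta^6 .$$
Take $u=|Q_{\mu_n}-Q_{\tilde\mu}|^{1/2}$ in (7) and integrate over $s\in[-1,1]$. This gives $SW_{3/2}(\mu_n,\tilde\mu)\le\sqrt2\,\Lambda$.

**Nets.** Let $k=2^I$. By (2), every $\nu$ is within $O(1/k)$ in $SW_{3/2}$ of an empirical measure on $k^3$ points of a grid of mesh $1/k$. Sketch that measure with buffer size $2^i$. Some outcome is within $\lessapprox2^{-i\beta}$ of it, and each outcome is described by $\widetilde O(2^i)$ bits.

So for $0\le i\le I$ there is a fixed $SW_{3/2}$-net $\mathcal N_i$ of radius $\lessapprox2^{-i\beta}$ with $\log|\mathcal N_i|\lessapprox2^i$. For bounded $i$, a single measure serves as the net.

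**The summary.** Keep $\tilde\mu$ and the exact values $F_{\mu_n}(\theta_l,s_l)$ at $L=k\ell_0$ independent uniform points of $\mathbb S^{d-1}\times[-1,1]$. Here $\ell_0$ is polylogarithmic. Define
$$G_\nu(\theta,s)=\int_{F_{\tilde\mu}(s)}^{F_{\mu_n}(s)}c'(Q_\nu(q)-s)\,dq .$$
By (1), $SW_p^p(\mu_n,\nu)=SW_p^p(\tilde\mu,\nu)+\iint G_\nu$. The summary determines $G_\nu(\theta_l,s_l)$ for every $\nu$.

On $[-2,2]$ we have $|c'(x)-c'(y)|\lesssim|x-y|^{\bar p-1}$, with $0^0=1$. Since $3(\bar p-1)\le3/2$, (7) gives
$$\|G_\nu\|\lesssim\Lambda,\qquad\|G_\nu-G_{\nu'}\|\lesssim\Lambda\,SW_{3/2}(\nu,\nu')^{\bar p-1}.$$

Given $\nu$, let $\nu^i$ be its nearest point in $\mathcal N_i$, and put $G_{\nu^{-1}}=0$. Estimate each $\iint(G_{\nu^i}-G_{\nu^{i-1}})$ by a median of means with $2^i\ell_0$ blocks. Add these estimates to $SW_p^p(\tilde\mu,\nu)$.

With $K$ blocks and variance $\sigma^2$, a median of means errs by more than $2\sigma\sqrt{K/L}$ with probability at most $e^{-K/8}$ (Lugosi and Mendelson, 2019). Condition on $\tilde\mu$ and take a union bound over all pairs from consecutive nets. For suitable $\ell_0$, all these estimates succeed together with probability at least $0.9$. Also $\Lambda\lessapprox\delta$ with probability at least $0.9$. On both events, the error for every $\nu$ is
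$$\lessapprox\delta\,k^{-\beta(\bar p-1)}+\delta\sum_{i=0}^I2^{-i\beta(\bar p-1)}\sqrt{2^i/k}\ \lessapprox\ k^{-\bar p\beta}.$$
The first term accounts for $G_\nu-G_{\nu^I}$, and the last step uses $\beta(\bar p-1)\le1/2$. The memory is $\widetilde O(k)$ bits. ∎

### A.5 Proof of Proposition 2

**Part (a).** Constants may also depend on $\eta$ and $K$. We call a quantity *negligible* if it is $M^{-\omega(1)}$. Write $\mu_0$ for $\mu_\zeta$ at $\zeta=0$.

*Step 1: convexity.* For $\omega=(\theta,s)\in\mathbb S^{d-1}\times[-1,1]$, let $f_\omega=\frac1M(\mathbf 1[\theta^\top y_i\le s])_{i\le M}$ and
$$\Psi_\omega(x)=\int_{F_{\mu_0}(s)}^{F_{\mu_0}(s)+x}c'(Q_{\mu_0}(q)-s)\,dq .$$
Here $Q_{\mu_0}$ is extended by $-1$ for $q\le0$ and by $1$ for $q>1$. Each $\Psi_\omega$ is convex, nonnegative and zero at $0$. The same holds for
$$W(\zeta)=\int\Psi_\omega(\langle\zeta,f_\omega\rangle)\,d\omega,$$
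and $W(\zeta)\lesssim\|\zeta\|_\infty$. By (1), $W(\zeta)=SW_p^p(\mu_\zeta,\mu_0)$ for zero-sum $\zeta\in[-1,1]^M$.

*Step 2: nested subspaces.* The weighting in this step is a change of density in the manner of Lewis (1978). Fix an integer $j_0>4(K+1)/\eta$, and put $t_j=(\log M)^{-j-1}$. Let $V_0$ be the zero-sum subspace.

Given $V_j$, let $\Pi_j$ be the orthogonal projection onto it. Let $\zeta_j$ be $t_j$ times a standard Gaussian vector in $V_j$, and put
$$a_j=\mathbb EW(\zeta_j),\quad\sigma_\omega=t_j|\Pi_jf_\omega|,\quad b_\omega=\Psi_\omega(2\sigma_\omega)+\Psi_\omega(-2\sigma_\omega),\quad v_\omega=\frac{\Pi_jf_\omega}{|\Pi_jf_\omega|}.$$
We omit those $\omega$ with $\sigma_\omega=0$, which contribute nothing on $V_j$.

Since $\Psi_\omega$ is monotone on each half-line, $\int b_\omega\,d\omega\lesssim a_j$. This integral is the trace of $\int b_\omega v_\omega v_\omega^\top\,d\omega$. Let $V_{j+1}$ be the orthogonal complement in $V_j$ of the top $\lfloor M/(4j_0)\rfloor$ eigenvectors of this matrix. Then
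$$\int b_\omega\langle x,v_\omega\rangle^2\,d\omega\lesssim\frac{a_j}{M}|x|^2\qquad(x\in V_{j+1}).\tag{8}$$

For $j\le j_0$ we have $\dim V_j\ge M/2$. If $U_i$ are the rows of $U$, then
$$\mathbb E\|U\zeta_j\|_1=t_j\sqrt{2/\pi}\sum_i|\Pi_jU_i|\ge t_j\sqrt{2/\pi}\sum_i|\Pi_jU_i|^2\gtrsim t_jM .$$
The event $\|\zeta_j\|_\infty>1/4$ has negligible probability. The frame inequality and Jensen's inequality therefore give $a_j\gtrsim At_j^p$.

Since $a_0\lesssim1$, some $j<j_0$ satisfies $a_j\le M^{\eta/4}a_{j+1}$. Fix this $j$, and write $a=a_{j+1}$ and $\zeta=\zeta_{j+1}$.

*Step 3: concentration.* Let
$$\Omega=\{x\in V_{j+1}:|\langle x,f_\omega\rangle|\le\sigma_\omega\text{ for all }\omega\}.$$
There are $O(M^d)$ distinct vectors $f_\omega$, and $\langle\zeta,f_\omega\rangle$ has standard deviation at most $\sigma_\omega/\log M$. So $\mathbb P(\zeta\notin\Omega)$ is negligible.

By convexity, $\Psi_\omega$ is $(b_\omega/\sigma_\omega)$-Lipschitz on $[-\sigma_\omega,\sigma_\omega]$. For $x,x'\in\Omega$, Cauchy–Schwarz and (8) give
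$$|W(x)-W(x')|\le\frac1{t_j}\int b_\omega|\langle x-x',v_\omega\rangle|\,d\omega\lesssim\frac{a_j}{t_j\sqrt M}|x-x'| .$$
Extend $W|_\Omega$ to $V_{j+1}$ with the same Lipschitz constant. At $\zeta$, the extension differs from $W$ by a negligible amount in $L^1$. The Gaussian Poincaré inequality now yields
$$\mathbb E|W(\zeta)-a|\lesssim aM^{\eta/4-1/2}.\tag{9}$$

*Step 4: the reduction.* Let $\ell=\lceil M^{1-\eta}\rceil$. The players of Fact B share independent copies $\zeta^{(1)},\dots,\zeta^{(\ell)}$ of $\zeta$. They form, respectively,
$$\xi=\frac1{\sqrt{2\ell}}\sum_ix_i\zeta^{(i)},\qquad\xi'=-\frac1{\sqrt{2\ell}}\sum_iy_i\zeta^{(i)} .$$
If their Hamming distance is $\Delta$, then $\xi+\xi'$ has the law of $\lambda\zeta$ with $\lambda^2=2\Delta/\ell$. In one case $\lambda\ge1+1/(2\sqrt\ell)$, and in the other $\lambda\le1-1/\sqrt\ell$.

Convexity gives $W(\lambda\zeta)\ge\lambda W(\zeta)$ for $\lambda\ge1$, and the reverse inequality for $\lambda\le1$. The bound (9) is $o(a/\sqrt\ell)$. Hence, with probability $1-o(1)$, $W(\xi+\xi')$ is at least $a+a/(4\sqrt\ell)$ in the first case and at most $a-a/(4\sqrt\ell)$ in the second.

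Except with negligible probability, $\mu_{2\xi}$ and $\mu_{2\xi'}$ are probability measures. Their average is $\mu_{\xi+\xi'}$. Each player supplies half of the first stream, using an empirical approximation of their own measure. The second stream is a fixed empirical approximation of $\mu_0$. By (2), these approximations change the cost by $O(n^{-1/2})=O(\epsilon)$.

Finally, $\epsilon\le A/\sqrt M=o(a/\sqrt\ell)$. So comparing the estimator's output with $a$ solves Gap-Hamming with probability at least $2/3-o(1)$. Simulating the estimator takes $O(PS)$ bits of communication, and Fact B gives $PS\gtrsim\ell$.

**Part (b).** The vectors in $[-\frac12,\frac12]^M$ whose mean has modulus at most $1/100$ form a set of volume at least $1/2$. The ball $\{\|Ux\|_1\le M/12\}$ has volume $(M/6)^M/M!\le2^{-M}$. So the first set contains $2^{M-1}$ vectors that are $M/12$-separated in the norm $\|U\cdot\|_1$. After subtracting their means, they are still $M/20$-separated.

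The corresponding measures have pairwise cost $\gtrsim A$. By (2) and the triangle inequality for $SW_p$, suitable $n$-point approximations have pairwise cost above $2\epsilon$ when $\epsilon/A$ is small. A successful summary thus identifies which of them it has read. Some fixed random string succeeds on two thirds of these inputs, so $2^S\ge\frac23\,2^{M-1}$. ∎

### A.6 Proof of Proposition 3

Write $[N]=\{0,\dots,N-1\}$ and $\xi=\zeta-\zeta'$. On $[N]^m$ we use the Hartley matrix, which is orthogonal and has entries
$$N^{-m/2}(\cos+\sin)(2\pi v^\top x/N).$$

**Part (a).** Take $y_x=x/(N\sqrt d)$ for $x\in[N]^d$, and let $U$ be the Hartley matrix. Put $\hat\xi(w)=\sum_x\xi_xe^{2\pi ix^\top w}$. For nonzero $w\in[0,1]^d$ and $\theta=w/|w|$, Kantorovich duality gives
$$|\hat\xi(w)|\lesssim MN\,W_1(\theta\sharp\mu_\zeta,\theta\sharp\mu_{\zeta'}).$$
For uniform $w$, the direction $\theta$ has bounded density. So $\int|\hat\xi|\lesssim MN\,SW_1(\mu_\zeta,\mu_{\zeta'})$.

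For a trigonometric polynomial $f$ of degree less than $N$, Bernstein's inequality gives
$$\frac1N\sum_j|f(j/N)|\le\int|f|+\frac1N\int|f'|\le(1+2\pi)\int|f| .$$
Applying this in each variable,
$$\int|\hat\xi|\gtrsim\frac1M\sum_v|\hat\xi(v/N)|\gtrsim\frac{\|U\xi\|_1}{\sqrt M}.$$
Hence $SW_p\ge SW_1\gtrsim M^{-\beta}\|U\xi\|_1/M$.

**Part (b).** We place many tiny copies of $[N]^D$ so that each has its own set of directions. In those directions it is isolated from the other copies and splits into separated layers.

*The points.* Put $N_j=b^{2^j}$, so that $N_{j+1}=N_j^2$ and $N_R=N$. Let $\tau=1/(8D)$. A copy is indexed by
$$z=(z_0,\dots,z_{R-1}),\qquad z_j\in\{0,\dots,\lfloor\tau N_j\rfloor\}^D,$$
and its points are indexed by $x\in[N]^D$. Since $\prod_{j<R}N_j=N/b$ and $b^D\le N$, the total number of points satisfies $N^{2D-1}\lesssim M\le N^{2D}$.

Let $e_j(z)=\sum_{i<j}z_i/N_{i+1}$. Define affine functions of $v\in[0,N]^D$ by
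$$\ell_j(v)=z_j^\top(v-e_j(z))-\frac{|z_j|^2}{2N_{j+1}}\quad(j<R),\qquad\ell_R(v)=x^\top(v-e_R(z)),$$
and combine them as
$$f_{z,x}=\sum_{j=0}^R\eta_j\ell_j,\qquad\eta_0=1,\quad\eta_j=\frac{\eta_{j-1}}{32DNN_j^2}.$$
From $|\ell_j|\le DNN_j$ we get $|f_{z,x}|\le2DNb$ and, for $j<R$,
$$\sum_{i>j}\eta_i|\ell_i|\le\frac{\eta_j}{16N_{j+1}}.\tag{10}$$
The identity
$$f_{z,x}(v)=4D\sqrt d\,Nb\,\langle y_{z,x},(1,v/N)\rangle$$
therefore defines a point $y_{z,x}\in\mathbb B$. Let $\theta(v)$ be the unit vector along $(1,v/N)$.

*The directions.* For each $z$ and each $v_0\in[N]^D$, consider the cell
$$v=v_0+e_R(z)+u,\qquad u\in[0,\tau/N]^D .$$
The vectors $e_R(z)$ are distinct points of $N^{-1}\mathbb Z^D\cap[0,1)^D$, so the cells are disjoint. Each gives a set of directions of measure $\gtrsim N^{-2D}$. Fix $v$ in the cell $(z,v_0)$.

*Isolation.* Let $z'\ne z$ first differ from $z$ at index $j$, and put $\Delta=z_j-z_j'$. We can write
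$$v-e_j(z)=v_0+z_j/N_{j+1}+u',\qquad\|u'\|_\infty\le2\tau/N_{j+1}.$$
The values of $\ell_j(v)$ for $z$ and $z'$ then differ by
$$\Delta^\top v_0+\frac{|\Delta|^2}{2N_{j+1}}+\Delta^\top u' .$$
The first term is an integer. Because $\Delta$ is integral, $|\Delta^\top u'|\le|\Delta|^2/(4N_{j+1})$. Also $1\le|\Delta|^2\le D\tau^2N_{j+1}$. So the last two terms sum to a number in $[1/(4N_{j+1}),1/2]$, and the whole difference has modulus at least $1/(4N_{j+1})$.

The functions $\ell_i$ with $i<j$ agree for $z$ and $z'$. By (10), for all $x,x'$,
$$|f_{z,x}(v)-f_{z',x'}(v)|\ge\frac{\eta_j}{8N_{j+1}}\ge\eta_R .$$
Within copy $z$,
$$f_{z,x}(v)-f_{z,x'}(v)=\eta_R\big((x-x')^\top v_0+(x-x')^\top u\big),\qquad|(x-x')^\top u|\le\tfrac18 .$$
Consequently, in direction $\theta(v)$, each layer $C_i=\{y_{z,x}:x^\top v_0=i\}$ is at distance at least $g$ from all other points, where
$$g\asymp\frac{\eta_R}{Nb}\gtrsim N^{-R-5}.$$
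The last bound uses $\prod_{j=1}^RN_j=N^2/b^2$.

*The cost.* Let $U$ be block diagonal, with one Hartley matrix for each copy. The entries in row $(z,v_0)$ are at most $\sqrt2\,N^{-D/2}$ in modulus and are constant on each layer. Any coupling moves the surplus or deficit of each layer by at least $g$. Thus, throughout the cell,
$$W_p^p(\theta\sharp\mu_\zeta,\theta\sharp\mu_{\zeta'})\ge\frac{g^p}{2}\sum_i|\mu_\zeta(C_i)-\mu_{\zeta'}(C_i)|\gtrsim\frac{g^pN^{D/2}}{M}\,|(U\xi)_{z,v_0}| .$$
Summing over the cells gives
$$SW_p^p(\mu_\zeta,\mu_{\zeta'})\gtrsim g^pN^{-3D/2}\,\frac{\|U\xi\|_1}{M}.$$
Since $\|U\xi\|_1/M\le2$, this implies the frame inequality with $A\gtrsim N^{-3D/2-p(R+5)}$. ∎
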